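# Policy Learning with Asynchronous Q-Learning: The Horizon Exponent Is 9/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples asynchronous Q-learning needs before its greedy policy is $\varepsilon$-optimal. With effective horizon $H$ and smallest visitation frequency $\mu_{\min}$, the best known guarantee has leading term $\tilde O(H^6/(\mu_{\min}\varepsilon^2))$. We show that inverse-square step sizes need only $\tilde O(H^{9/2}/(\mu_{\min}\varepsilon^2))$ Markovian samples, plus a burn-in whose dependence on $\varepsilon$ is at most logarithmic. No step-size sequence does better, even with independent samples. Constant, polynomial and rescaled linear step sizes all need order $H^5$, up to logarithms.

## 1 Introduction

We consider Q-learning [Watkins and Dayan, 1992] in its asynchronous form, where each observed transition updates one entry of a table. Its accuracy as an estimator of $Q^\star$ is well understood: Li et al. [2024] obtain the sharp leading term $H^4/(\mu_{\min}\varepsilon^2)$, where $H=1/(1-\gamma)$. The table is normally used to act, however, and the theory of the resulting policy has three gaps.

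**(A) Value-to-Policy Conversion.** A table with error $\varepsilon$ can have a greedy policy that loses order $H\varepsilon$ [Singh and Yee, 1994]. The sharp value bound therefore gives only $H^6$ for the policy, while the minimax lower bound over all algorithms scales as $H^3$ [Azar et al., 2013]. *What is the right exponent for Q-learning?*

**(B) Choice of Step Sizes.** The usual schedules are tuned for value estimation. *Are they also the best ones for learning a policy?*

**(C) Unequal Visitation.** Entries that are visited at different frequencies evolve at different speeds. *Can this make the policy harder to learn than the values?*

We answer all three questions. The exponent is $9/2$, and it is attained by step sizes proportional to $(t+t_0)^{-2}$, which settles (A). The classical schedules lose a further factor of $\sqrt H$, which settles (B). Our lower bound answers (C): frequently visited states can relay old noise to a rarely visited decision with almost no averaging.

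**Table 1.** Coefficient of $1/(\mu_{\min}\varepsilon^2)$ in the sample complexity of the greedy policy, ignoring logarithms.

| Step sizes | Upper bound | Lower bound |
|---|---|---|
| Constant, via Li et al. [2024] and Singh and Yee [1994] | $H^6$ | |
| Constant | $H^5$ (Thm. 3) | $H^5$ (Thm. 5) |
| Polynomial or rescaled linear | | $H^5$ (Thm. 5) |
| Best sequence | $H^{9/2}$ (Thm. 3) | $H^{9/2}$ (Thm. 5) |

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has a finite set $\mathcal X$ of state-action pairs, transitions $P(\cdot|x)$, rewards $r(x)\in[-1,1]$, and discount $\gamma=1-1/H$ with $H\ge2$. Action sets may depend on the state. For $Q\in\mathbb R^{\mathcal X}$, let $V_Q(s)=\max_aQ(s,a)$, and let $\pi_Q$ be the greedy policy under a fixed tie-breaking order. The Bellman residual and the policy loss are
$$F(Q)=r+\gamma PV_Q-Q,\qquad \mathrm{loss}(Q)=\|V^\star-V^{\pi_Q}\|.$$
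Here $\|\cdot\|$ is the sup norm. The map $F$ is 2-Lipschitz and $F(Q^\star)=0$. We write $\sigma^2(x)=\mathrm{Var}_{s'\sim P(\cdot|x)}[\gamma V^\star(s')]\le H^2$.

### 2.2 Asynchronous Q-Learning

**Data.** Starting from any $x_1$, we observe $s'_t\sim P(\cdot|x_t)$ and then $x_{t+1}\sim\Gamma(\cdot|s'_t)$, for a fixed kernel $\Gamma$. This covers a single trajectory of a behavior policy, trajectories with random restarts, and independently sampled pairs. The chain $(x_t)$ has stationary law $\mu$ with $\mu_{\min}=\min_x\mu(x)>0$. From any start, it is within total variation $1/4$ of $\mu$ after $t_{\rm mix}\ge1$ steps.

**Algorithm.** Given $\|Q_0\|\le H$ and deterministic step sizes $\eta_1,\dots,\eta_T\in[0,1]$, step $t$ changes only the entry $x_t$:
$$Q_t(x_t)=(1-\eta_t)Q_{t-1}(x_t)+\eta_t\big(r(x_t)+\gamma V_{Q_{t-1}}(s_t')\big).$$

**Additional Notation.** The failure probability is $\delta\in(0,1)$, and $\iota=\ln(T/\delta)$. Products and inequalities of vectors are entrywise. The letter $C$ and the relation $\lesssim$ involve only universal constants.

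## 3 Related Work

**Value Guarantees.** Finite-time analyses of asynchronous Q-learning include Even-Dar and Mansour [2003], Beck and Srikant [2012], and Qu and Wierman [2020]. The closest is Li et al. [2024], who show that $\tilde O(H^4/(\mu_{\min}\varepsilon^2)+t_{\rm mix}H/\mu_{\min})$ steps estimate $Q^\star$ to accuracy $\varepsilon\le1$. To our knowledge, converting that bound is the best available gap-free guarantee for the policy. Bonnerjee et al. [2026] study step sizes that decay to zero, together with Gaussian approximations, for estimation and inference.

**Policy Guarantees.** Other algorithms avoid the conversion loss. With a generative model, Sidford et al. [2018] reach $H^3$ by variance reduction and enforced monotonicity. Greedy policies of synchronous average-reward Q-learning are analyzed by Kar et al. [2026] and in arXiv:2612.38720. Our hard instance exposes a residual through a self-loop at the head of a chain, as in the tightness example for approximate value iteration of Scherrer and Lesner [2012]. Their errors are adversarial, whereas ours come from sampling.

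**Residuals of Averaged Iterations.** Cominetti et al. [2014] bound the residual of an averaged fixed-point iteration using sums of Bernoulli variables. Bravo and Cominetti [2024] extend this to noisy iterations by charging the magnitude of each perturbation. We also exploit the randomness of an update clock, but combine it with Gaussian concentration and convexity of the Bellman operator.

## 4 Bellman Residual of a Diffusion

We pass from tables to policies through the following known bound. It is due to Williams and Baird [1993], and in this form it follows from Theorem 2 of Xie and Jiang [2020] with a point mass as the initial distribution.

**Lemma 1.** *For every $Q$, $\mathrm{loss}(Q)\le2H\|F(Q)\|$.*

Measure time so that step $t$ lasts $\mu_{\min}\eta_t$ and the run ends at time $0$. Pair $x$ is then updated at *rate* $c(x)=\mu(x)/\mu_{\min}\ge1$. We will show that Q-learning stays close to the diffusion
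$$dY=c\,F(Y)\,du+\kappa(u)\sqrt c\,\sigma\,dB,\tag{1}$$
where $B$ is a standard Brownian motion in $\mathbb R^{\mathcal X}$ and $\kappa(u)^2$ is the step size in use at time $u$. Our main technical result concerns this process.

**Theorem 2 (Residual of the diffusion).** *Suppose $T\ge C\iota^3H^2$, $|\mathcal X|\le T$ and $1\le c\le T$. Let $\kappa:\mathbb R\to[0,17\iota\sqrt H\kappa_0]$ have $\kappa(0)=\kappa_0>0$ and Lipschitz constant at most $\kappa_0/\sqrt H$. If $Y$ solves (1) from $Y(-T^3)=Q^\star$, then with probability at least $1-\delta$,*
$$\|F(Y(0))\|\lesssim\iota^{9/2}H\kappa_0 .$$

Only the final noise level $\kappa_0$ appears, although the noise one horizon earlier may be $\sqrt H$ times larger.

*Proof Sketch.* A small residual amounts to $Y$ changing slowly. Run (1) at speed $1+\theta$ with the same Brownian motion, suitably scaled. The result has the law of a time change of $Y$, so concentration makes the two close. Convexity bounds the sped-up process from below by a linear one, and a doubling argument shows that the latter is nearly affine in $\theta$ when $|\theta|\ll H^{-1/2}$. Adding the bounds for $\theta$ and $-\theta$ gives a lower bound on second differences of $Y$. Summing over dyadic scales then bounds first differences. ∎

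Full proofs of all results are in Appendix A.

## 5 Inverse-Square Step Sizes

Our schedule is
$$\eta_t=\frac{\sqrt H\,(T+t_0)}{\mu_{\min}(t+t_0)^2},\qquad t_0=\frac{T}{16\sqrt H\ln T}.\tag{2}$$

**Theorem 3 (Policy loss of Q-learning).** *Suppose $\mu_{\min}T\ge C\iota^{11}t_{\rm mix}^4H^8$. With the schedule (2), with probability at least $1-\delta$,*
$$\mathrm{loss}(Q_T)\lesssim\frac{\iota^{9/2}H^{9/4}}{\sqrt{\mu_{\min}T}}.$$
*With the constant step size $16H\ln T/(\mu_{\min}T)$, the corresponding bound is $\iota^5H^{5/2}/\sqrt{\mu_{\min}T}$.*

### 5.1 Horizon Dependence

The theorem needs neither an action gap nor a unique optimal policy. Solving for $T$ gives the following.

**Corollary 4 (Sample complexity).** *With the schedule (2), the greedy policy is $\varepsilon$-optimal with probability at least $1-\delta$ after*
$$T=\tilde O\left(\frac{H^{9/2}}{\mu_{\min}\varepsilon^2}+\frac{t_{\rm mix}^4H^8}{\mu_{\min}}\right)\ \text{steps.}$$

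The first term dominates once $\varepsilon\le t_{\rm mix}^{-2}H^{-7/4}$. This threshold does not involve $\mu_{\min}$ or the number of states.

### 5.2 Proof Sketch

On the time scale of Section 4, the schedule (2) becomes $\kappa(u)=\kappa_0(1+|u|/\sqrt H)$ with $\kappa_0^2\asymp\sqrt H/(\mu_{\min}T)$. This is the steepest profile that Theorem 2 allows. The run lasts $16H\ln T$ time units, which is long enough to forget $Q_0$. We couple $Q_T$ to $Y(0)$ within $O(H\kappa_0)$ and apply Theorem 2 and Lemma 1.

## 6 A Lower Bound for Every Schedule

**Theorem 5 (Lower bound).** *Let $H\ge C$ and $0<\mu_{\min}\le10^{-3}H^{-3/2}$. For every $T$ and all $\eta_1,\dots,\eta_T\in[0,1]$, there are an MDP with $O(H)$ pairs and a law $\mu$ with minimum $\mu_{\min}$ such that the following holds. If the $x_t$ are independent draws from $\mu$ and $Q_0=0$, then with probability at least $1/100$,*
$$\mathrm{loss}(Q_T)\ge\min\Big\{1,\frac{H^{9/4}}{C\sqrt{\mu_{\min}T}}\Big\}.$$
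*If moreover $\sum_t\eta_t\le\chi T\min_t\eta_t$ for some $\chi\ge1$, then $H^{9/4}$ can be replaced by $H^{5/2}/\sqrt\chi$.*

### 6.1 Classical Schedules

The first claim matches the leading term of Corollary 4. For the second, constant steps have $\chi=1$. If $\eta_t$ is nonincreasing and $t\eta_t$ is nondecreasing, then $\chi=1+\ln T$ works. This includes $\eta_t=a/(t+b)^\alpha$ for all $b\ge0$ and $\alpha\in[0,1]$. All these schedules need $\tilde\Omega(H^5/(\mu_{\min}\varepsilon^2))$ samples.

### 6.2 Proof Sketch

A line of at most $H$ states, each with rate about $\sqrt H$, can delay a signal by any amount up to order $\sqrt H$. It blurs the signal over only $O(1)$ time and discounts it by only a constant. One of the last $\sqrt H$ time units contains $O(T/\sqrt H)$ steps. We tune the line so that the noise from that unit reaches a slow self-loop just as the run ends.

## 7 Further Comparisons and Discussions

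### 7.1 Values versus Policies

The $H^4$ value rate also holds in our data model after the burn-in. For the constant step size of Theorem 3, Lemma 6 applied to $Y-Q^\star$ and the coupling in Appendix A.3 give $\|Q_T-Q^\star\|\lesssim\iota H^2/\sqrt{\mu_{\min}T}$. Theorem 5 therefore shows that the policy is strictly harder to learn than the values, however the step sizes are tuned.

### 7.2 Scope of the Results

We have not optimized the burn-in, so the exponent is shown to be tight only for the range of $\varepsilon$ in Section 5.1. The upper bound covers single trajectories. The hard instance uses independent pairs, unequal frequencies and $Q_0=0$, and we do not claim it for trajectories without restarts. Step sizes that depend on the pair or its visit count, and behavior policies that change during learning, are outside our model.

## 8 Conclusions

At high accuracy, the greedy policy of asynchronous Q-learning has worst-case sample complexity $\tilde\Theta(H^{9/2}/(\mu_{\min}\varepsilon^2))$ under the best step-size sequence. Inverse-square step sizes attain this rate, and the classical schedules do not.

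# Appendix

## A Detailed Proofs

"With high probability" (w.h.p.) means probability at least $1-\delta T^{-C}$ for a sufficiently large $C$. We intersect only $T^{O(1)}$ such events. Besides the Chernoff and Freedman inequalities, we use three standard facts.

**(G)** If $|f(B+h)-f(B)|\le L\|\dot h\|_{L^2}$ for all Cameron–Martin shifts $h$, then $\Pr(|f-\mathbb Ef|>z)\le2e^{-z^2/(2L^2)}$ [Bogachev, 1998].

**(B)** Let $W=\int g\,dB$ be a scalar integral with deterministic $|g|\le1$, on an interval of length $T^{O(1)}$. Fix $b\ge T^{-4}$. Then w.h.p. $|W(u)-W(u')|\lesssim\sqrt{\iota(b+|u-u'|)}$ for all $u,u'$. This is the reflection principle with a union bound.

**(S)** Independent centered variables $\xi_1,\dots,\xi_k$ bounded by $b$ can be coupled with independent centered Gaussians $g_j$ of the same variances so that $\mathbb E\exp\big(\max_i|\sum_{j\le i}(\xi_j-g_j)|/(Cb)\big)\le1+\sqrt k$ [Sakhanenko, 1984].

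### A.1 The Backward Particle

For a stochastic policy $\pi$, put $(L_\pi f)(x)=\gamma\,\mathbb E_{s'\sim P(\cdot|x),\,a'\sim\pi(s')}f(s',a')-f(x)$. The difference $V_{Q'}(s)-V_Q(s)$ is at least $(Q'-Q)(s,\pi_Q(s))$ and at most $(Q'-Q)(s,\pi_{Q'}(s))$. Hence
$$F(Q')-F(Q)\ge L_{\pi_Q}(Q'-Q),\qquad F(Q')-F(Q)=L_{\pi}(Q'-Q),\tag{3}$$
where $\pi$ is a statewise mixture of $\pi_Q$ and $\pi_{Q'}$, measurable in $(Q,Q')$.

Fix a measurable family of policies $(\pi_u)$ and a speed $v\in[1/2,3/2]$. The *particle* starts at a given pair and time and moves backward in time. At pair $x$ it jumps at rate $v\,c(x)$. A jump at time $u$ kills it with probability $1-\gamma$. Otherwise it moves to $(s',a')$ with $s'\sim P(\cdot|x)$ and $a'\sim\pi_u(s')$. Let $X_0,X_1,\dots$ be the successive pairs it visits. All functions vanish at a dead particle.

**Lemma 6.** *(i) The expected number of visits is at most $H$, and $\mathbb E\sum_j\sigma^2(X_j)\le8H^2$.*

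*(ii) Suppose $dZ=v\,c\,L_{\pi_u}Z\,du+dN$ on a compact interval, where $N$ is deterministic, right-continuous and piecewise continuous. Stop the particle at a stopping time, no later than its death or the left endpoint. Then*
$$Z(\mathrm{start})=\mathbb E\,Z(\mathrm{stop})+\mathbb E\sum_jN_j,$$
*where $N_j$ is the increment of coordinate $X_j$ of $N$ over the time interval of visit $j$.*

*Proof.* Part (i) is a total-variance argument in the manner of Azar et al. [2013]. Continue the particle until it dies, which takes $H$ jumps on average. Let $f=(H-Q^\star)^2$. Since $H-Q^\star(s',a')\ge H-V^\star(s')\ge0$, every $\pi$ satisfies
$$L_\pi f+f\ge\gamma^2P(H-V^\star)^2=\sigma^2+\big(H-Q^\star-(1-r)\big)^2\ge\sigma^2+f-8H .$$
So the conditional drift of $f(X_j)$ is at least $\sigma^2(X_j)-8H$. Summing over $j$ proves (i).

For (ii), split the change of $Z$ along the path into changes during visits and changes at jumps. The former sum to $-\int v\,c\,L_{\pi_u}Z\,du-\sum_jN_j$, with the integrand evaluated at the particle. The latter have compensator $\int v\,c\,L_{\pi_u}Z\,du$. The integrals cancel in expectation. ∎

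A *flow with forcing $M$* is a solution of $dY=cF(Y)\,du+dM$.

**Lemma 7.** *Suppose the forcings of two flows $Y,Y'$ differ by $N$, where $|N(u,x)-N(u',x)|\le\varrho\,(1+c(x)|u-u'|)$ for all $u,u',x$. Then for $u\ge s$,*
$$\|Y(u)-Y'(u)\|\le e^{-(u-s)/H}\|Y(s)-Y'(s)\|+2H\varrho .$$

*Proof.* Apply Lemma 6(ii) to $Y-Y'$ with $v=1$, using the equality in (3). The particle dies at rate at least $1/H$. Each visit contributes at most $2\varrho$ in conditional expectation. ∎

**Lemma 8.** *Let $Y$ solve (1), and condition on its past up to time $s$. For $u>s$, w.h.p. $Y(u)$ is within $CH\sqrt\iota\max_{[s,u]}\kappa$ of its conditional mean.*

*Proof.* Shift $B$ by $h$ after time $s$. By Lemma 6(ii), $Y(u,x)$ changes by $\mathbb E\int\kappa\sqrt c\,\sigma\dot h$, integrated along the particle. Lemma 6(i) gives $\mathbb E\int c\,\sigma^2\le8H^2$. By Cauchy–Schwarz, the change is at most $\sqrt8H(\max\kappa)\|\dot h\|_{L^2}$. Now apply (G). ∎

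### A.2 Proof of Theorem 2

Let $\omega=H\kappa_0$. The *grid* consists of the multiples of a fixed power of two in $[T^{-3}/2,T^{-3}]$. The *scales* are the numbers $\ell=2^j\sqrt H\le T^2$ with integer $j\ge0$. For each scale, define
$$a(\ell)=\frac{\sqrt\iota\,\omega\ell}{\sqrt H},\qquad D(\ell)=a(\ell)+\max\Big\{\|Y(u)-Y(u')\|:|u|,|u'|\le4\ell,\ |u-u'|\le\frac{\ell}{\sqrt H}\Big\}.$$
On $[-4\ell,4\ell]$ we have $H\sqrt\iota\,\kappa\le5a(\ell)$.

**Step 1: Preliminary bounds.** Compare $Y$ with the constant flow $Q^\star$, using (B) with $b=1/c(x)$ and Lemma 7. W.h.p., on $[-T^3,T^3]$,
$$\|Y-Q^\star\|\le CH^2\sqrt\iota\max\kappa\le T\omega.\tag{4}$$
The drift in (1) is then at most $2T^2\omega$. Together with (B), this shows that $Y$ moves by $O(\omega)$ over any two grid spacings.

Next let $|u|\le3\ell$, and integrate coordinate $x$ of (1) over $[u-1/c(x),u]$. By (B), the average of $F(Y)(x)$ on this interval is $O(D(\ell))$. Also $F(Y)$ varies there by at most $2D(\ell)$. Therefore
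$$\|F(Y(u))\|\lesssim D(\ell)\qquad(|u|\le3\ell).\tag{5}$$
Since $a(\sqrt H)=\sqrt\iota\,\omega$, it suffices to prove that $R:=\max_\ell D(\ell)/a(\ell)\lesssim\iota^4$.

**Step 2: Time changes.** Let $k^\ast=2^p$ be the power of two in $[4H,8H)$, so $3\le p\lesssim\iota$. For each power of two $k\le k^\ast$, set $\theta_k=1/(2p\sqrt k)$.

Fix a scale $\ell$ and a grid point $t$ with $|t|\le\ell$. Cut $I=[t-\ell,t]$ into $\lceil H\rceil$ equal cells, and let $w$ be a cell endpoint. Let $|\theta|\le1/2$, where either $\theta=\pm\theta_k$ for some $k$ or $\theta\ell$ is on the grid. There are $T^{O(1)}$ choices of $(\ell,t,w,\theta)$.

Define $\psi(u)=u+\theta(u-w)$ on $I$. Extend it continuously and affinely to $[t-2\ell,t-\ell]$ so that $\psi(t-2\ell)=t-2\ell$. Its slopes lie in $[1/2,3/2]$ and its values lie in $[-3\ell,3\ell]$. Using the same Brownian motion as in (1), let
$$dY^\psi=\psi'\,c\,F(Y^\psi)\,du+\sqrt{\psi'}\,(\kappa\circ\psi)\sqrt c\,\sigma\,dB,\qquad Y^\psi(t-2\ell)=Y(t-2\ell).$$
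Given the past up to $t-2\ell$, the processes $Y^\psi$ and $Y\circ\psi$ have the same law, by a deterministic time change of Brownian motion. So Lemma 8 concentrates both around the same mean at each grid point. Both also obey the continuity bound of Step 1. Hence, w.h.p.,
$$\|Y^\psi(u)-Y(\psi(u))\|\lesssim a(\ell)\qquad(u\in I).\tag{6}$$

Let $N$ be the noise term of $Y^\psi$ minus that of $Y$. On $I$, the Lipschitz condition gives $|\sqrt{1+\theta}\,\kappa\circ\psi-\kappa|\lesssim|\theta|\kappa_0\ell/\sqrt H$. By (B), w.h.p.,
$$|N(u,x)-N(u',x)|\lesssim|\theta|\frac{a(\ell)}H\sigma(x)\sqrt{1+c(x)|u-u'|}\qquad(u,u'\in I).\tag{7}$$

From now on, fix a Brownian path for which all these bounds hold. The remaining expectations are over the particle only.

**Step 3: Second differences.** We claim that for $\ell,t$ as above, and $0<\theta\le1/(2\sqrt H)$ with $\theta\ell$ on the grid,
$$Y(t+\theta\ell)+Y(t-\theta\ell)-2Y(t)\ge-C\big(a(\ell)+\iota^2\theta^2HD(\ell)\big).\tag{8}$$

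Write $a=a(\ell)$ and $D=D(\ell)$. For any $|\theta|\le1/2$, run the particle in $I$ with speed $1+\theta$ and policies $\pi_u=\pi_{Y(u)}$. It halts when it dies or reaches $t-\ell$. A *tick* is a jump or an arrival at a new cell endpoint.

For a starting position $z=(x,u)$, let $f_k^\theta(z)$ be the expected integral of $cF(Y)$ along the particle, up to its $k$-th tick or its halt. Let $\Pi_k^\theta$ be the sub-Markov kernel giving its position after $k$ ticks if it has not halted. Neither object depends on $w$. By the strong Markov property,
$$f^\theta_{2k}=f^\theta_k+\Pi^\theta_kf^\theta_k,\qquad f^\theta_\infty=f^\theta_{k}+\Pi^\theta_{k}f^\theta_\infty.\tag{9}$$

*An upper bound on $\theta f_k^\theta$.* Let $Z=Y^\psi-Y$. By the inequality in (3), on $I$,
$$dZ\ge(1+\theta)\,c\,L_{\pi_u}Z\,du+\theta\,cF(Y)\,du+dN .$$
Apply Lemma 6(ii), treating the slack as an increasing forcing. The first $k$ ticks involve at most $k$ visits. A visit to $x$ lasts at most $2/c(x)$ in conditional expectation. So (7), Lemma 6(i) and Cauchy–Schwarz give, for $k\le\infty$,
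$$\theta f_k^\theta(z)\le Z(z)-\mathbb E\,Z(\mathrm{stop})+C|\theta|\,a\sqrt{\min(k,H)}.\tag{10}$$

Take $\theta=\pm\theta_k$, and let $w$ be a cell endpoint nearest to $u$. During $k$ ticks, the particle stays at times $u'$ with $|u'-w|\le(k+1)\ell/H$. At such times $|\psi(u')-u'|\le\ell/\sqrt H$, so (6) gives $\|Z(u')\|\lesssim D$. Thus
$$\pm\theta_k\,f_k^{\pm\theta_k}(z)\le CD\qquad\text{for every }z.\tag{11}$$

*Dependence on the speed.* Up to the $k$-th tick, the expected integral of $c$ at speed $1+\theta$ is at most $k/(1+\theta)$. The relative entropy of this stopped path with respect to speed $1$ is therefore at most
$$\frac{k}{1+\theta}\big((1+\theta)\ln(1+\theta)-\theta\big)\le2k\theta^2 .$$
Pinsker's inequality gives $\|(\Pi_k^\theta-\Pi_k^0)f\|\le2|\theta|\sqrt k\,\|f\|$. With $d_k^\theta=\|f_k^\theta-f_k^0\|$, (9) yields
$$d_{2k}^\theta\le2d_k^\theta+2|\theta|\sqrt k\,\|f_k^0\|.$$
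For the base case, $f_1^\theta(x,u)=\int e^{-(1+\theta)c(x)s}c(x)F(Y(u-s))(x)\,ds$, integrated until the next cell endpoint. So (5) gives $d_1^\theta\lesssim|\theta|D$.

Let $\beta=\max_k\|f_k^0\|/\sqrt k<\infty$, over powers of two $k\le k^\ast$. Dividing the recursion by $2k$ and summing gives
$$d_k^\theta\le k|\theta|(CD+p\beta).$$
Combine this with both signs of (11):
$$\|f_k^0\|\le CD/\theta_k+k\theta_k(CD+p\beta)\le\sqrt k\,(C'pD+\beta/2).$$
Hence $\beta\lesssim pD$, and $d^\theta_{k^\ast}\lesssim|\theta|Hp^2D$.

Lasting $k^\ast$ ticks requires surviving at least $2H$ jumps, so $\|\Pi^\theta_{k^\ast}\|\le\gamma^{2H}\le1/2$. The second identity in (9) then gives $\|f^0_\infty\|\le2\|f^0_{k^\ast}\|$ and
$$d_\infty^\theta\le2d^\theta_{k^\ast}+4|\theta|\sqrt{k^\ast}\,\|f_\infty^0\|\lesssim|\theta|H\iota^2D.\tag{12}$$

*Proof of (8).* Take $w=t-\ell$, so that $Z(t-\ell)=0$. Apply (10) with $k=\infty$, $z=(x,t)$ and parameters $\pm\theta$. By (6),
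$$\pm\theta f_\infty^{\pm\theta}(x,t)\le Y(t\pm\theta\ell,x)-Y(t,x)+Ca .$$
Adding the two inequalities and using (12) proves (8).

**Step 4: Summing over scales.** If $\ell\ge\sqrt HT$, then (4) gives $D(\ell)\le3a(\ell)$. Consider a smaller scale $\ell$, and put $\tau_0=\ell/\sqrt H$, which is on the grid. Let $\Lambda\ge8$ be a power of two with $\Lambda\sqrt H\le T$.

Take grid points $v,\tau$ with $|v|\le5\ell$ and $\tau_0\le|\tau|\le2\tau_0$, and define
$$e_j=2^{-j}\big(Y(v+2^j\tau)-Y(v)\big).$$
Let $J\lesssim\iota$ be the first index with $2^J\tau_0\ge T$. By (4), $\|e_J\|\le2a(\ell)$.

For $j<J$, apply (8) at scale $2^j\Lambda\ell\le T^2$, with center $v+2^j\tau$ and $\theta=|\tau|/(\Lambda\ell)\le2/(\Lambda\sqrt H)$. Its left side equals $2^{j+1}(e_{j+1}-e_j)$, and $a(2^j\Lambda\ell)=2^j\Lambda a(\ell)$. So
$$e_j\le e_{j+1}+Ca(\ell)\big(\Lambda+\iota^2R/\Lambda\big).$$
Summing over $j$ gives $Y(v+\tau)-Y(v)\le C\iota\,a(\ell)(\Lambda+\iota^2R/\Lambda)$. Both signs of $\tau$ are allowed, so this bounds the norm of the difference whenever both points lie in $[-5\ell,5\ell]$.

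Finally, take $u\le u'$ as in the definition of $D(\ell)$. Round both down to the grid, at cost $O(\omega)$, and compare each with $u'+\tau_0$. We obtain
$$R\le C\iota\big(\Lambda+\iota^2R/\Lambda\big).$$
Choosing $\Lambda\in[2C\iota^3,4C\iota^3]$ gives $R\lesssim\iota^4$. ∎

### A.3 Proof of Theorem 3

Let $n=\mu_{\min}T$ and $U=16H\ln T$. Extend either schedule to real $t\in[0,T]$ by its formula, and set
$$u(t)=-\mu_{\min}\int_t^T\eta_s\,ds,\qquad\kappa(u(t))=\sqrt{\eta_t}.$$
In both cases $u(0)=-U$. For (2), integration gives
$$\kappa(u)=\kappa_0\big(1+|u|/\sqrt H\big),\qquad\kappa_0^2=\frac{\sqrt H}{\mu_{\min}(T+t_0)}.$$
For the constant schedule, $\kappa\equiv\kappa_0=\sqrt{U/n}$. Extend $\kappa$ as a constant on either side of $[-U,0]$. The hypotheses of Theorem 2 hold in both cases, and
$$\eta_0\lesssim\iota^2H^{3/2}/n,\qquad\omega=H\kappa_0\ge H^{5/4}/\sqrt{2n}.$$
We will construct a coupling under which $\|Q_T-Y(0)\|\lesssim\omega$ w.h.p. Theorem 2 and Lemma 1 then give $\mathrm{loss}(Q_T)\lesssim\iota^{9/2}H^2\kappa_0$, which proves both claims.

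Put $m=\lceil Ct_{\rm mix}\iota\rceil$ and $\lambda=m\sqrt{\iota\eta_0}$. The assumption on $T$ makes $\lambda$ smaller than any required constant.

**Step 1: Sums over blocks.** Fix $x$ and write $I_t=\mathbf 1\{x_t=x\}$. Partition the steps into consecutive blocks $\mathcal B$ with $\mu(x)\sum_{t\in\mathcal B}\eta_t\in[1,3]$. Let $\bar\eta$ be the largest step size in a block. Since $\kappa\ge\kappa_0$ and $\kappa$ is $\kappa_0/\sqrt H$-Lipschitz, within the block we have
$$\eta_t\asymp\bar\eta,\qquad|\eta_{t+1}-\eta_t|\lesssim\bar\eta^2,\qquad\mu(x)|\mathcal B|\lesssim1/\bar\eta.$$
A time interval $[u',u]$ meets $O(1+c(x)|u-u'|)$ blocks. So to apply Lemma 7, it suffices to bound partial sums within each block.

For $0\le g\le b$, w.h.p. $\sum_{\mathcal B}g(x_t)\lesssim|\mathcal B|\,\mathbb E_\mu g+bm\iota$. Indeed, after its first term, each residue class modulo $m$ can be coupled w.h.p. with independent draws from $\mu$, and Chernoff's bound applies.

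We now use the Poisson equation [Benveniste et al., 1990]. Let $K$ be the kernel of $(x_t)$ and $h=\sum_{j\ge0}(K^j\mathbf 1_x-\mu(x))$, so that $h-Kh=\mathbf 1_x-\mu(x)$. Mixing gives $\|h\|\lesssim m$. Each of the first $m$ terms has $L^1(\mu)$ norm at most $2\mu(x)$, and the tail is at most $\mu(x)$. So $\mathbb E_\mu|h|\lesssim m\mu(x)$. Consequently, w.h.p.,
$$\sum_{\mathcal B}|h(x_t)|\lesssim m/\bar\eta,\qquad\sum_{\mathcal B}K(h^2)(x_t)\lesssim m^2/\bar\eta .$$

Let $\varphi_t$ be determined by the history through $x_t$, with $|\varphi_t|\le b$ and $|\varphi_{t+1}-\varphi_t|\le b'$. Write
$$I_t-\mu(x)=\big(h(x_{t+1})-Kh(x_t)\big)+\big(h(x_t)-h(x_{t+1})\big).$$
Apply Freedman's inequality to the first part and summation by parts to the second. W.h.p., all partial sums in the block satisfy
$$\Big|\sum\varphi_t\,(I_t-\mu(x))\Big|\lesssim m\big(b\sqrt{\iota/\bar\eta}+b'/\bar\eta\big).\tag{13}$$
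With $\varphi_t=1$, visit counts deviate from $\mu(x)$ times the elapsed steps by $O(m\sqrt{\iota/\bar\eta})$. In particular they are $O(1/\bar\eta)$. With $\varphi_t=\eta_t$, we get $\sum_{\mathcal B}\eta_tI_t\ge1-C\lambda\ge0.9$.

**Step 2: Forgetting the initialization.** Let $\tilde Q_t$ be Q-learning on the same data, started from $Q^\star$. Both runs stay in $[-H,H]^{\mathcal X}$, and $\|Q_t-\tilde Q_t\|$ never increases.

The run contains at least $U/8$ disjoint epochs with $\mu_{\min}\sum\eta_t\in[6,7]$. Each epoch contains a full block of every pair. If the distance is $e$ at the start of an epoch, then at its end coordinate $x$ differs by at most
$$\gamma e+(1-\gamma)\,e\prod_t(1-\eta_tI_t)\le\Big(1-\frac1{2H}\Big)e .$$
Hence $\|Q_T-\tilde Q_T\|\le2H/T\lesssim\omega$.

**Step 3: Isolating the additive noise.** Let $\xi_t=\gamma\big(V^\star(s'_t)-PV^\star(x_t)\big)$. Define $\xi'_t$ in the same way, with $V_{\tilde Q_{t-1}}-V^\star$ in place of $V^\star$. Writing $F_t=F(\tilde Q_{t-1})(x)$, we have
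$$\tilde Q_t(x)-\tilde Q_{t-1}(x)=\eta_t\mu(x)F_t+\eta_tI_t\xi_t+\eta_tI_t\xi_t'+\eta_t(I_t-\mu(x))F_t .$$
The path $u(t)\mapsto\tilde Q_{\lfloor t\rfloor}$ is therefore a flow. Its forcing is the sum of the last three terms and a discretization error of size $O(H\eta_0)$.

Suppose $\|\tilde Q_t-Q^\star\|\le E$ for all $t$ w.h.p., with $E$ deterministic. We may stop the martingales when this bound fails. Within a block, Freedman's inequality bounds the partial sums of the $\xi_t$ term by $CH\lambda$, and those of the $\xi'_t$ term by $CE\lambda$. For the last term, (13) with $b\lesssim\bar\eta E$ and $b'\lesssim\bar\eta^2H$ gives $C(E\lambda+H\lambda^2)$.

First take $E=2H$. The whole forcing is $O(H\lambda)$ per block, so comparing with $Q^\star$ by Lemma 7 shows that $E=CH^2\lambda$ is also valid. With this value of $E$, everything in the forcing other than $\sum\eta_tI_t\xi_t$ is $O(H^2\lambda^2)$ per block.

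**Step 4: Gaussian coupling.** For each pair $x$ and each of its blocks, draw an independent list of $|\mathcal B|$ i.i.d. successors from $P(\cdot|x)$. Use its entries in order at the visits to $x$ during the block. This does not change the law of the data.

By (S), each list can be coupled with its own standard Brownian motion $W$ so that w.h.p. its $k$-th partial sum of $\xi$ values is $\sigma(x)W(k)+O(H\iota)$ for all $k$. By (B) and the count bound of Step 1, replacing the visit count by $\mu(x)$ times the elapsed steps costs $O(Hm^{1/2}\iota^{3/4}\bar\eta^{-1/4})$.

Concatenate the pieces $W|_{[0,\mu(x)|\mathcal B|]}$ over the blocks of $x$. This gives independent Brownian motions $W_x$. Integrating by parts against the monotone step size shows that, within each block,
$$\sum\eta_tI_t\xi_t=\int\eta_t\,\sigma(x)\,dW_x(\mu(x)t)+O\big(Hm^{1/2}(\iota\eta_0)^{3/4}\big).$$
Since $\eta_t^2\mu(x)\,dt=\kappa^2c(x)\,du$, the integral is the noise term of (1) for a standard Brownian motion $B$ on $[-U,0]$. Extend $B$ by independent increments and let $Y$ be as in Theorem 2. Lemma 7 and (4) give
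$$\|\tilde Q_T-Y(0)\|\lesssim e^{-U/H}T\omega+H^3\lambda^2+H^2m^{1/2}(\iota\eta_0)^{3/4}\lesssim\omega+\frac{\iota^5t_{\rm mix}^2H^{9/2}}n+\frac{\iota^{11/4}t_{\rm mix}^{1/2}H^{25/8}}{n^{3/4}}.$$
The last two terms are $O(\omega)$ because $n\ge C\iota^{11}t_{\rm mix}^4H^8$. Combining this with Step 2 completes the proof. ∎

### A.4 Proof of Theorem 5

Let $p_t=\mu_{\min}\eta_t$ and $\ell_t=\sum_{j=t}^Tp_j$. A pair of rate $\rho$ is sampled with probability $\rho\mu_{\min}$. In both instances below, an absorbing zero-reward pair receives the remaining probability, which exceeds $1/2$.

**Case 1: $\ell_1\le H/40$.** One state has two actions. Action $A$ pays $1$ and leads to the zero state. Action $A'$ pays $0$ and leads to an absorbing state with reward $4/H$. Both actions and this absorbing pair have rate $1$, and we label the actions so that ties favor $A$. Choosing $A$ loses $4\gamma-1\ge1$.

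The estimate $g_t$ at the rewarding state is nondecreasing, and $\mathbb Eg_T\le4\ell_1/H\le0.1$. Let $w_A=1-\prod_{t:x_t=A}(1-\eta_t)$, and define $w_{A'}$ likewise. Then $Q_T(A)=w_A$ and $Q_T(A')\le w_{A'}g_T$. By symmetry, $w_A\ge w_{A'}$ with probability at least $1/2$. By Markov's inequality, $g_T\le1$ with probability at least $0.9$. So $A$ is chosen with probability at least $0.4$.

**Case 2: $\ell_1>H/40$.** Let $\rho=\lceil100\sqrt H\rceil$ and $\bar d=\lfloor H/\rho\rfloor\asymp\sqrt H$. The windows $\{t:|\ell_t-d|\le0.1\}$, for $d=1,\dots,\bar d$, are nonempty and disjoint. Choose $d$ whose window $\mathcal W$ is smallest, so that
$$|\mathcal W|\lesssim T/\sqrt H.\tag{14}$$
Under the additional hypothesis, every $p_t$ is at least $\ell_1/(\chi T)$. Since $\sum_{\mathcal W}p_t\le1$, we then also have
$$|\mathcal W|\le40\chi T/H.\tag{15}$$

*The instance.* Let $h=\rho d\le H$, and let $\Delta\in(0,1]$ be chosen below.

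- A decision state has actions *stay* and *go*. The action *stay* is a self-loop with reward $-\Delta$ and rate $1$.
- The action *go* is the first of $h$ deterministic zero-reward pairs in a line, each of rate $\rho$.
- The line leads to a zero-reward pair *coin* of rate $100$.
- From *coin* we move with equal probability to one of two absorbing states $\pm$. These have rewards $\pm1$ and rate $1000$.

The decision state has optimal value $0$, so choosing *stay* loses $H\Delta$.

*Unrolling the updates.* Condition on $(x_t)$. Consider a particle that examines steps $T,T-1,\dots$ once each. At step $t$, if $x_t$ is its current pair, it advances with probability $\eta_t$. Let $q_k$ be the probability that it leaves *coin* at step $k$ when started from *go*. Let $q'_k$ be the same probability when it starts from *stay* and advances from there to *go*.

Since $Q_0=0$ and the estimated value of the decision state is at least $Q_t(\mathrm{go})$,
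$$Q_T(\mathrm{stay})-Q_T(\mathrm{go})\ge-\Delta+Z,\qquad Z=\gamma^{h+1}\sum_k(\gamma q_k'-q_k)\,V_{Q_{k-1}}(s_k').$$
The estimates $g_t^\pm$ at the states $\pm$ depend only on $(x_t)$. They satisfy $g^-_t\le0\le g_t^+$, and $g_t^+$ is nondecreasing. Given $(x_t)$, the variable $Z$ is thus a constant plus a sum of independent random signs with coefficients
$$\alpha_k=\tfrac12\gamma^{h+1}(\gamma q'_k-q_k)(g^+_{k-1}-g^-_{k-1}).$$
Exchanging $+$ and $-$ throughout the data preserves its law and negates $Z$. So $Z$ is symmetric.

*Timing.* Now average over $(x_t)$. At a pair of rate $\rho'$, the particle advances at step $t$ with conditional probability $\rho'p_t$. Extend the schedule by $p_t=\mu_{\min}$ for $t\le0$. Define the wait at a pair as the sum of $p_t$ over the steps examined there, including the step at which it advances. Its conditional mean is $1/\rho'$, by optional stopping. Its square is at most twice the sum of $p_t$ times the wait remaining from $t$, so its conditional second moment is at most $2/\rho'^2$.

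The total wait in the line therefore has mean $d$ and variance at most $2h/\rho^2\le2\cdot10^{-4}$. It deviates from $d$ by more than $0.05$ with probability at most $0.08$. The wait at *coin* exceeds $0.05$ with probability at most $0.2$. The wait at *stay* is at most $0.15$ with probability at most $0.15$. If the particle leaves *coin* at step $k$, its waits sum to $\ell_k$. Hence
$$\mathbb E\sum_{\mathcal W}q_k\ge0.72,\qquad\mathbb E\sum_{\mathcal W}q_k'\le0.23 .$$

*Size of the coefficients.* Consider three events determined by $(x_t)$.

1. We have $\sum_{\mathcal W}(q_k-\gamma q'_k)\ge0.2$. This sum is at most $1$ and has mean at least $0.49$, so the event has probability at least $0.36$.
2. The pair *coin* is sampled at most $1000\mu_{\min}|\mathcal W|$ times in $\mathcal W$. This has probability at least $0.9$.
3. We have $g^+_{k-1}\ge H/2$ for all $k\in\mathcal W$. Just before $\mathcal W$, $\mathbb E[1-g^+/H]\le e^{-1000(\ell_1-\bar d-1)/H}\le e^{-20}$. So this fails with probability at most $2e^{-20}$.

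All three hold with probability at least $1/4$. The coefficient $\alpha_k$ vanishes unless $x_k$ is *coin*, and $\gamma^{h+1}\ge1/3$. On these events, Cauchy–Schwarz gives
$$\|\alpha\|_2\ge2s,\qquad s:=\frac{H}{120\sqrt{1000\,\mu_{\min}|\mathcal W|}}.$$

*Conclusion.* A sum of random signs has fourth moment at most $3\|\alpha\|_2^4$. By the Paley–Zygmund inequality, it exceeds $\|\alpha\|_2/2$ in either prescribed direction with probability at least $3/32$. Choosing the direction of the conditional mean of $Z$ gives $\Pr(|Z|\ge s)\ge3/128$. By symmetry, $\Pr(Z\ge s)\ge3/256>1/100$.

Set $\Delta=\min\{1,s/2\}$. Whenever $Z\ge s$, the action *stay* is strictly greedy, and the loss is at least $\min\{H,Hs/2\}$. Substituting (14) and (15) gives the two claims. ∎
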